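\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fail}{\mathrm{Fail}_T}

\title{The Optimal Dimension for Sequential Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential random projection must preserve, at every time $t\le T$, the norm of a vector whose coordinates are chosen after the earlier columns of the projection have been seen. Li (2024) showed that dimension $M$ of order $c_0\eps^{-2}\log(T/\delta)$ suffices for bounded coordinates and unit-norm $\sqrt{c_0/M}$-sub-Gaussian columns. We determine the optimal dimension under the same hypotheses. For fixed distortion $\eps$ and failure probability $\delta$, it is
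\[
\frac{2c_0}{\eps-\log(1+\eps)}\Big(\log\log T+\tfrac12\log\log\log T+C(\eps,\delta)\Big)+o(1),
\]
rounded up, with $C(\eps,\delta)$ explicit. We also prove a non-asymptotic bound with the same leading constant. It requires no bound on the coordinates and allows Gaussian and other columns that are not unit-norm. The proofs compare the projected vector with a Bessel process of dimension $M/c_0$.
\end{abstract}

\section{Introduction}

A random projection maps a vector $\mathbf x$ to $\Pi\mathbf x=\sum_i x_i\z_i$, where the columns $\z_i\in\R^M$ of $\Pi$ are random. The Johnson--Lindenstrauss (JL) lemma \citep{jl} rests on the fact that, for a fixed $\mathbf x$, this map preserves the squared norm up to a factor $1\pm\eps$ with probability $1-\delta$ once $M$ is of order $\eps^{-2}\log(1/\delta)$. In bandits and reinforcement learning, such projections are updated incrementally to track uncertainty. There $M$ is the size of an ensemble, and it determines the cost of every step \citep{janz,ensemblepp}.

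\subsection{Sequential random projection}

In these applications the coordinate $x_t$ may depend on $\z_0,\dots,\z_{t-1}$, and the guarantee is needed at all times:
\begin{equation}\label{eq:goal}
\forall t\in\{0,\dots,T\},\qquad (1-\eps)\sum_{i=0}^t x_i^2\le\Big\|\sum_{i=0}^t x_i\z_i\Big\|^2\le(1+\eps)\sum_{i=0}^t x_i^2 .
\end{equation}
For $x_t^2\le c_x$ and unit-norm, conditionally $\sqrt{c_0/M}$-sub-Gaussian columns, \citet[Theorem~1]{li} proved that \eqref{eq:goal} holds with probability at least $1-\delta$ if
\begin{equation}\label{eq:li}
M\ge\frac{16c_0(1+\eps)}{\eps^2}\Big(\log\frac1\delta+\log\Big(1+\frac{c_xT}{x_0^2}\Big)\Big).
\end{equation}
We ask for the smallest quantity that can replace the right side of \eqref{eq:li}.

\paragraph{Earlier work and its limits.}
\begin{itemize}
\item \emph{Adaptive projections.} The related bounds of \citet{janz} and \citet{ensemblepp} also grow like $\log T$, even for a single direction.
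\item \emph{Time-uniform martingale bounds.} Iterated-logarithm boundaries are known for scalar martingales \citep{howard} and for norms of vector martingales \citep{whitehouse}. The former can be inserted in Li's argument to improve the order in $T$, but this does not yield the optimal constant. \citet{chen} prove a bound of order $\log T$ for scalar self-normalized martingales with unbounded coefficients. Their result, like those for vector norms, is an upper bound and does not give concentration within $1\pm\eps$.
\item \emph{Non-adaptive streams.} For a stream fixed in advance, a $\log\log T$ overhead suffices to track the $\ell_2$ norm \citep{bptree,blasiok}, and it is necessary for the random sign sketch \citep{chou}. These results do not identify the constants.
\item \emph{Square-root boundaries.} For Brownian motion and Bessel processes, crossing probabilities are governed by confluent hypergeometric functions \citep{breiman,shepp,delong}. For independent sums there is the limit theorem of \citet{darling}. These results concern one process in a fixed dimension. Here the dimension grows with $T$, and the bound must hold for every adaptive strategy, including those with large jumps.
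\end{itemize}

\paragraph{Contributions.}
\begin{itemize}
\item[1.] \textbf{A sharper bound under weaker hypotheses.} Theorem~\ref{thm:main} and Corollary~\ref{cor:dim} replace $\log T$ in \eqref{eq:li} by $\log\log T$, and the factor $16(1+\eps)/\eps^2$ by $2/(\eps-\log(1+\eps))$, which is at least four times smaller. They apply to unbounded coordinates and to Gaussian columns, a case left open in \citet[Remark~2]{li}.
\item[2.] \textbf{The optimal dimension to within one.} Theorem~\ref{thm:prob} gives the asymptotic worst-case failure probability in Li's model. Theorem~\ref{thm:dim} shows that, for large $T$, the optimal dimension is one of two explicit consecutive integers.
\end{itemize}

\section{Probabilistic formalism \& statements}

\subsection{Probabilistic formalism}

Let $(\F_t)_{t\ge0}$ be a filtration and write $\E_t=\E[\,\cdot\mid\F_t]$. Throughout, $x_0\ne0$ is fixed, $x_t\in\R$ is $\F_{t-1}$-measurable for $t\ge1$, and $\z_t\in\R^M$ is $\F_t$-measurable. We write $\Fail$ for the event that \eqref{eq:goal} is violated. Conditional hypotheses are imposed on regular conditional laws, so they may be used with $\F_{t-1}$-measurable parameters.

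\begin{definition}[Admissible process]
The process $(x_t,\z_t)$ is \emph{admissible} if $|\|\z_0\|^2-1|\le\eps/2$ and, for all $t\ge1$,
\[
x_t^2\le c_x,\qquad \|\z_t\|=1,\qquad \E_{t-1}e^{\langle y,\z_t\rangle}\le e^{c_0\|y\|^2/(2M)}\quad(y\in\R^M).
\]
\end{definition}

These are the hypotheses of \citet{li}, and they force $c_0\ge1$. Li also assumes $\E\|\z_0\|^2=1$. Our upper bounds do not need this, and our lower bounds satisfy it. For Theorem~\ref{thm:main} a weaker condition is enough.

\begin{definition}[Regular columns]
Let $N>0$. The law of $\z\in\R^M$ is \emph{$N$-regular} if, for all $w\in\R^M$ and $s\in[0,1)$,
\begin{align}
\E e^{Ns\|w+\z\|^2}&\le(1-s)^{-N}\exp\Big(\frac{Ns\|w\|^2}{1-s}\Big),\label{eq:plus}\\
\E e^{-Ns\|w+\z\|^2}&\le\exp\Big(-Ns(\|w\|^2+1)+Ns^2\big(\|w\|^2+\tfrac12\big)\Big).\label{eq:minus}
\end{align}
The process $(\z_t)_{t\ge1}$ is $N$-regular if each conditional law of $\z_t$ given $\F_{t-1}$ is almost surely $N$-regular.
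\end{definition}

Since $s+s^2\le s/(1-s)$ and $s+s^2/2\le-\log(1-s)$, a sufficient condition is
\begin{equation}\label{eq:suff}
\E\exp\big(\pm Ns(2\langle w,\z\rangle+\|\z\|^2-1)\big)\le\exp\big(Ns^2(\|w\|^2+\tfrac12)\big).
\end{equation}

\begin{example}[Admissible columns]
The columns of an admissible process are $N$-regular with $N=M/(2c_0)$. Indeed, taking $y=\pm2Nsw$ bounds the left side of \eqref{eq:suff} by $e^{Ns^2\|w\|^2}$.
\end{example}

\begin{example}[Columns that are not unit-norm]
The Gaussian law $\mathcal N(0,\mathrm{Id}/M)$ is $M/2$-regular. For this law \eqref{eq:plus} is an identity for every real $s<1$. Applying the identity at $-s$ gives \eqref{eq:minus}, because $\log(1+s)\ge s-s^2/2$ and $s/(1+s)\ge s-s^2$.

More generally, suppose that $\E e^{\langle y,\z\rangle}\le e^{\|y\|^2/(8N)}$ for all $y$ and that $\E e^{\lambda(\|\z\|^2-1)}\le e^{\lambda^2/(4N)}$ for $|\lambda|\le2N$. Then \eqref{eq:suff} follows from the Cauchy--Schwarz inequality.
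\end{example}

For $\eps\in(0,1)$ we use the notation
\[
I=I(\eps)=\eps-\log(1+\eps),\qquad v=\eps\sqrt N,\qquad \kappa=\frac{v\,e^{-NI}}{\sqrt{2\pi}\,(1+\eps)},
\]
and the elementary bounds
\begin{equation}\label{eq:I}
0.3\,\eps^2\le\frac{\eps^2}{2(1+2\eps/3)}\le I\le\frac{\eps^2}2-\frac{\eps^3}6 .
\end{equation}
Put $S_t=\sum_{i=0}^tx_i^2$. The horizon enters our bound only through
\[
\Lambda_T=\E\sum_{t=1}^T\frac{x_t^2}{S_t}\qquad\text{and}\qquad L_T=\E\log\frac{S_T}{x_0^2}.
\]
We always have $\Lambda_T\le\min\{T,L_T\}$. If $x_t^2\le c_x$, then $L_T\le\ell:=\log(1+c_xT/x_0^2)$.

\subsection{Sharp bounds for sequential random projection}

\begin{theorem}[Non-asymptotic bound]\label{thm:main}
Let $(\z_t)_{t\ge1}$ be $N$-regular and let $v\ge3$. Put $B=7e^{N\eta^2/2}$ if $|\|\z_0\|^2-1|\le\eta$ almost surely, or $B=1+2\log v$ if the law of $\z_0$ is $N$-regular. Then
\[
\prob(\Fail)\le v\,e^{-NI}\big(B+\min\{3L_T,\ 2v\Lambda_T\}\big).
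\]
\end{theorem}

\begin{corollary}[Sufficient dimension]\label{cor:dim}
Let $(\z_t)_{t\ge1}$ be $N$-regular with $N=M/(2c_0)$. Let $\delta\in(0,1)$, $\Lambda\ge\Lambda_T$ and $\beta=\log(18(1+\Lambda)/\delta)$. If $\z_0$ is unit-norm or has an $N$-regular law, then \eqref{eq:goal} holds with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:dim}
M\ge\frac{2c_0}{\eps-\log(1+\eps)}\,\big(\beta+\log(2\beta)\big).
\end{equation}
If only $|\|\z_0\|^2-1|\le\eps/2$ is assumed, the same is true provided that also $M\ge(4c_0/I)\log(40/\delta)$.
\end{corollary}

\begin{remark}
For bounded coordinates one may take $\Lambda=\ell$, and for arbitrary coordinates $\Lambda=T$. For example, take spherical columns, $\eps=1/2$, $\delta=0.01$, $c_x=x_0^2$ and $T=10^6$. Then \eqref{eq:li} requires $M\ge1769$, while \eqref{eq:dim} requires $M\ge280$.
\end{remark}

In the next two theorems $c_0\ge1$, $c_x>0$ and $x_0$ are fixed, and $N=M/(2c_0)$.

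\begin{theorem}[Worst-case failure probability]\label{thm:prob}
Let $\delta^*$ be the supremum of $\prob(\Fail)$ over admissible processes with $\|\z_0\|=1$. Let $T\to\infty$, and let $M$ and $\eps$ vary with $T$ so that $v\ge3$, $\log M=o(\log T)$ and $\kappa\log T=O(1)$. Then
\[
1-o(1)\le\frac{\delta^*}{1-T^{-\kappa}}\le1+o(1)+O\big(e^{-N\eps^3/6}\big).
\]
For $c_0=1$, the lower bound is attained by constant coordinates and independent columns that are uniform on the sphere or on $\{\pm M^{-1/2}\}^M$.
\end{theorem}

The errors here are relative, so the theorem also covers vanishing $\delta^*$ and $\eps$. Throughout this range Theorem~\ref{thm:main}, with $\eta=0$, is sharp up to a constant factor in the probability.

\begin{theorem}[Optimal dimension]\label{thm:dim}
Fix $\eps,\delta\in(0,1)$. Let $M^*(T)$ be the least integer such that $\prob(\Fail)\le\delta$ for every admissible process in every dimension $M\ge M^*(T)$. Put
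\[
m(T)=\frac{2c_0}{I}\Big(\log\log T+\frac12\log\log\log T+\log\frac{\eps}{(1+\eps)\sqrt{2\pi I}}-\log\log\frac1{1-\delta}\Big).
\]
\begin{itemize}
\item[(a)] For every $\gamma>0$ and all sufficiently large $T$,
\[
\lceil m(T)-\gamma\rceil\le M^*(T)\le\lceil m(T)+\gamma\rceil .
\]
\item[(b)] If the condition $x_t^2\le c_x$ is dropped, the corresponding optimal dimension is $(2c_0/I)\log T+O(\log\log T)$.
\end{itemize}
\end{theorem}

\begin{remark}
For $c_0=1$, the lower bound in (a) comes from a fixed vector and independent spherical columns. Thus, for large $T$, adaptivity costs at most one extra dimension.
\end{remark}

Finally, no other random matrix with unit columns has a better leading constant.

\begin{proposition}\label{prop:any}
Fix $\eps,\gamma\in(0,1)$ and let $M\le(1-\gamma)(2/I)\log\log T$. For any joint law of unit vectors $\z_0,\dots,\z_T\in\R^M$, there is a fixed sequence $x_t\in\{\pm1\}$ with $\prob(\Fail)\ge1-o(1)$ as $T\to\infty$, uniformly in the law.
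\end{proposition}

The proof is in Appendix~\ref{app:any}.

\section{Technical ideas \& details}

Write
\[
W_t=\sum_{i=0}^tx_i\z_i,\qquad R_t=\frac{\|W_t\|^2}{S_t},\qquad p_t=\frac{x_t^2}{S_t},\qquad q_t=1-p_t=\frac{S_{t-1}}{S_t}.
\]
Then \eqref{eq:goal} says that $|R_t-1|\le\eps$ for all $t\le T$. We test $R_t$ against the kernels
\[
F(a,r)=(1+a)^{-N}\exp\Big(\frac{Nar}{1+a}\Big),\qquad G(a,r)=\exp\Big(-Na(r-1)-\frac{Na^2}2\Big).
\]
The first is the normal mixture martingale of Brownian motion in dimension $2N$, written in normalized variables. The method of mixtures goes back to \citet{robbins}; see also \citet{pena}.

The main observation is that one step of the process, however large, essentially only rescales the parameter $a$. Mixing over $a$ with the scale-invariant measure $da/a$ therefore gives a potential with small drift, and this proves Theorem~\ref{thm:main}. Mixing with a power of $a$, as \citet{shepp} did for Brownian motion, gives the exact failure rate.

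\subsection{One-step inequalities and the potential}

\begin{lemma}\label{lem:step}
If $(\z_t)_{t\ge1}$ is $N$-regular, then for all $t\ge1$,
\begin{align}
\E_{t-1}F(a,R_t)&\le F(q_ta,R_{t-1})&&(a>0),\label{eq:F}\\
\E_{t-1}G(a,R_t)&\le G(q_ta,R_{t-1})+ap_t&&(0<a\le1).\label{eq:G}
\end{align}
\end{lemma}

\begin{proof}
Write $p=p_t$, $q=q_t$ and $R=R_{t-1}$. We may assume $x_t\ne0$. With $w=W_{t-1}/x_t$ we have $R_t=p\|w+\z_t\|^2$ and $p\|w\|^2=qR$. Apply \eqref{eq:plus} with $s=pa/(1+a)$. Since $1-s=(1+qa)/(1+a)$, the result is \eqref{eq:F}. Next, \eqref{eq:minus} with $s=ap$ gives
\[
\E_{t-1}G(a,R_t)\le\exp\Big(-Nqa(1-ap)(R-1)-\frac{Nq^2a^2}2\Big)=G\big(qa,(1-ap)R+ap\big).
\]
Now \eqref{eq:G} follows from the convexity of $G(qa,\cdot)$ and from $G(qa,1)\le1$.
\end{proof}

For $r\ge0$ define
\[
k(a,r)=F(a,r)+G(a,r)-2e^{-Na^2},\qquad H(r)=\int_0^\eps k(a,r)\,\frac{da}a .
\]
The integral converges because $k(a,r)=O(a)$ as $a\to0$.

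\begin{claim}\label{cl:H}
Let $v\ge3$. Then $k(a,r)\ge0$ for $0<a\le1$ and $r\ge0$. Moreover:
\begin{itemize}
\item[(i)] $H(r)\ge e^{NI}/v$ for $r\ge1+\eps$, and $H(r)\ge e^{v^2/2}/v$ for $r\le1-\eps$;
\item[(ii)] $H(r)\le7e^{N(r-1)^2/2}$;
\item[(iii)] for $N$-regular columns, $\E_{t-1}H(R_t)\le H(R_{t-1})+\min\{3\log(1/q_t),\,2vp_t\}$.
\end{itemize}
\end{claim}

\begin{proof}
Put $u=r-1$, $s=a/(1+a)$ and $J=\log(1+a)-s$. Then
\[
F(a,r)=e^{Nsu-NJ},\qquad s^2/2\le J\le a^2/2 .
\]
If $u\le1$, then $N^{-1}\log(FG)=-ua^2/(1+a)-J-a^2/2\ge-2a^2$, so $F+G\ge2\sqrt{FG}\ge2e^{-Na^2}$. If $u\ge1$, then $su\ge a^2/2$, so $F\ge1$. Since $N\ge1$, also $G\le e^{-Na}\le1/(1+a)$. Hence $\partial_rk=Na\,(F/(1+a)-G)\ge0$ for $u\ge1$. This proves $k\ge0$.

(i) Write $F(a,1+\eps)=e^{Nf(a)}$. Then
\begin{equation}\label{eq:f}
f(\eps)=I,\qquad f'(a)=\frac{\eps-a}{(1+a)^2}.
\end{equation}
For $a\le\eps$ and $r\ge1+\eps$, it follows that $F(a,r)\ge e^{K-N(\eps-a)^2/2}$ with $K=NI$. For $r\le1-\eps$, the same bound holds for $G(a,r)$ with $K=v^2/2$. In both cases $K\ge2.7$ by \eqref{eq:I}. Since $k\ge0$,
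\[
H(r)\ge\frac1\eps\int_0^\eps k(a,r)\,da\ge\frac1v\Big(e^K\int_0^3e^{-y^2/2}dy-\sqrt\pi\Big)\ge\frac{1.2\,e^K-\sqrt\pi}{v}\ge\frac{e^K}v .
\]

(ii) Since $J\ge a^2/8$, Frullani's integral gives $H(1)\le\frac12\log8+\frac12\log2=\log4$. Let $u\ne0$ and $y=\sqrt N|u|$. As the argument moves from $1$ to $r$, only $F$ increases if $u>0$, and only $G$ increases if $u<0$. In the first case we change variables, using $da/a=ds/(s(1-s))\le2\,ds/s$. In both cases
\[
H(r)-H(1)\le2\int_0^\infty(e^{by}-1)e^{-b^2/2}\,\frac{db}b=2\int_0^y\!\!\int_0^\infty e^{bx-b^2/2}\,db\,dx\le2\sqrt{2\pi}\int_0^ye^{x^2/2}dx .
\]
For $x\ge0$ we have
\begin{equation}\label{eq:elem}
1-e^{-x}\le\frac{2x}{2+x}\le\sqrt{x/2}.
\end{equation}
Thus $\int_0^ye^{x^2/2}dx\le\int_0^ye^{xy/2}dx=\frac2y(e^{y^2/2}-1)\le e^{y^2/2}$. Finally, $\log4+2\sqrt{2\pi}<7$.

(iii) Write $p=p_t$ and $q=q_t$. By Lemma~\ref{lem:step},
\[
\E_{t-1}k(a,R_t)\le k(qa,R_{t-1})+2(1-e^{-Na^2})-2(1-e^{-Nq^2a^2})+ap .
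\]
Integrate against $da/a$ over $(0,\eps)$, and substitute $qa\mapsto a$ in the first and third terms. Since $k\ge0$, we obtain
\[
\E_{t-1}H(R_t)\le H(R_{t-1})+2\int_q^1\frac{1-e^{-v^2y^2}}y\,dy+p .
\]
The integral is at most $\log(1/q)$, and by \eqref{eq:elem} it is at most $vp/\sqrt2$. It remains to note that $p\le\log(1/q)$ and $\sqrt2\,v+1\le2v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dim}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that $\E H(R_0)\le B$. In the first case this is Claim~\ref{cl:H}(ii). In the second, \eqref{eq:plus} and \eqref{eq:minus} with $w=0$ give $\E F(a,R_0)\le1$ and $\E G(a,R_0)\le1$. Hence
\[
\E H(R_0)\le2\int_0^1\min\{1,v^2y^2\}\,\frac{dy}y=1+2\log v .
\]
Following \citet{li}, we stop at the first failure, $\tau=\min\{t:|R_t-1|>\eps\}$. Since $\{\tau\ge t\}\in\F_{t-1}$, summing Claim~\ref{cl:H}(iii) gives
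\[
\E H(R_{T\wedge\tau})\le B+\min\{3L_T,2v\Lambda_T\}.
\]
We have $H\ge0$, and on $\Fail=\{\tau\le T\}$ we have $H(R_{T\wedge\tau})\ge e^{NI}/v$ by Claim~\ref{cl:H}(i) and \eqref{eq:I}. Markov's inequality completes the proof.
\end{proof}

The second half of Claim~\ref{cl:H}(i) gives a better bound for failure from below, which we record for later use:
\begin{equation}\label{eq:below}
\prob(\tau\le T,\ R_\tau<1-\eps)\le v\,e^{-v^2/2}(B+3L_T).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Let $y=NI$, so that $y\ge\beta+\log(2\beta)>4.5$. By \eqref{eq:I}, $9<2y\le v^2\le y/0.3$. Since $ye^{-y}$ decreases on $[1,\infty)$ and $\log(2\beta)\le\beta$, we have $ye^{-y}\le e^{-\beta}$. If $\z_0$ is unit-norm or regular, then $B\le7v/3$, and Theorem~\ref{thm:main} gives
\[
\prob(\Fail)\le\tfrac73v^2e^{-y}(1+\Lambda)\le8e^{-\beta}(1+\Lambda)\le\delta/2 .
\]
For $\eta=\eps/2$, the bound increases by at most $7ve^{v^2/8-y}\le7\sqrt{y/0.3}\;e^{-7y/12}\le20e^{-y/2}$. The additional condition makes this at most $\delta/2$.
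\end{proof}

\subsection{A hypergeometric submartingale and its sharpness}

Let $N\ge1$, and let $(b)_j$ denote the rising factorial. For $\theta\in[0,1]$ put
\begin{equation}\label{eq:series}
\Phi_\theta(r)=1-{}_1F_1(-\theta;N;Nr)=\theta\sum_{j\ge1}\frac{(1-\theta)_{j-1}}{(N)_j}\,\frac{(Nr)^j}{j!}.
\end{equation}
Since $\Phi_0=0$ and $\Phi_1(r)=r$, there is a smallest $\alpha\in(0,1)$ with $\Phi_\alpha(1+\eps)=1$. We write $\Phi=\Phi_\alpha$. This function is nonnegative and increasing on $[0,\infty)$. Such roots are the classical survival exponents below a square-root boundary \citep{breiman,delong}.

\begin{lemma}\label{lem:kummer}
\begin{itemize}
\item[(i)] For $\theta\in(0,1)$ and $Z_\theta=\Gamma(1-\theta)\Gamma(N+\theta)/(\theta\,\Gamma(N))$,
\[
Z_\theta\Phi_\theta(r)=\int_0^\infty\frac{F(a,r)-F(a,0)}{a^{1+\theta}}\,da,\qquad Z_\theta=\int_0^\infty\frac{1-F(a,0)}{a^{1+\theta}}\,da .
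\]
\item[(ii)] If a random variable $R\ge0$ satisfies $\E F(a,R)\le1$ for all $a>0$, then $\E[\Phi(R);R\le2]\le\alpha(5+\log N)$.
\item[(iii)] For $\eta\ge0$,
\[
\Phi(1+\eta)\le\alpha\Big(5+\log N+\Gamma(N+1)(e/N)^N\int_0^\eta e^{NI(u)}du\Big).
\]
\item[(iv)] If $v\to\infty$ and $\kappa\log N\to0$, then $\alpha/\kappa\to1$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:kummer}. The next claim shows that no admissible process crosses the upper boundary at a rate faster than $\alpha$.

\begin{claim}\label{cl:upper}
Let $v\ge3$. Every admissible process with $|\|\z_0\|^2-1|\le\eta$ satisfies
\[
\prob(\Fail)\le1-e^{-\alpha\ell}+\Phi(1+\eta)+v\,e^{-v^2/2}\big(7e^{N\eta^2/2}+3\ell\big).
\]
\end{claim}

\begin{proof}
By Lemma~\ref{lem:kummer}(i), Tonelli's theorem and \eqref{eq:F},
\[
Z_\alpha\,\E_{t-1}[1-\Phi(R_t)]\ge\int_0^\infty\frac{1-F(q_ta,R_{t-1})}{a^{1+\alpha}}\,da=q_t^\alpha Z_\alpha\,\big(1-\Phi(R_{t-1})\big).
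\]
Hence $Y_t=(S_t/S_0)^\alpha(1-\Phi(R_t))$ is a submartingale, and it is bounded for $t\le T$. Let $\sigma=\min\{t:R_t>1+\eps\}$. We have $Y_{T\wedge\sigma}\le0$ on $\{\sigma\le T\}$, and $Y_{T\wedge\sigma}\le e^{\alpha\ell}$ otherwise. Therefore
\[
1-\Phi(1+\eta)\le\E Y_0\le\E Y_{T\wedge\sigma}\le e^{\alpha\ell}\,\prob(\sigma>T).
\]
This gives $\prob(\sigma\le T)\le1-e^{-\alpha\ell}+\Phi(1+\eta)$. Adding \eqref{eq:below} proves the claim.
\end{proof}

For the converse, call the columns \emph{extremal} if they satisfy the admissibility conditions, $\|\z_0\|=1$, and
\[
\E_{t-1}\langle W_{t-1},\z_t\rangle^2=\|W_{t-1}\|^2/(2N).
\]
For $c_0=1$, independent columns that are uniform on the sphere or on $\{\pm M^{-1/2}\}^M$ are extremal. For general $c_0\ge1$ and $M\ge2c_0$, choose an $\F_{t-1}$-measurable orthonormal basis $e_1,\dots,e_M$ with $W_{t-1}\in\R e_1$. Draw fresh independent signs $\xi_j$ and set
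\[
\z_t=\sqrt{\frac{c_0}M}\,\xi_1e_1+\sqrt{\frac{1-c_0/M}{M-1}}\,\sum_{j=2}^M\xi_je_j .
\]
This is a unit vector whose coefficients are at most $\sqrt{c_0/M}$ in absolute value, so it is $\sqrt{c_0/M}$-sub-Gaussian. It is therefore extremal.

\begin{claim}\label{cl:lower}
Let the columns be extremal and the coordinates deterministic, with $p_t\le N^{-10}$ for $t_0<t\le T$. Put $\Lambda'=\sum_{t_0<t\le T}p_t$. There is an absolute constant $C$ such that, for $N\ge C$,
\[
\prob(\Fail)\ge(1-C/N)\big(1-e^{-\alpha\Lambda'}\big)-\alpha(5+\log N).
\]
\end{claim}

\begin{proof}
\emph{Derivatives of $\Phi$.} The coefficients $b_j$ of $r^j$ in $\Phi$ satisfy $b_1=\alpha$ and $(j+1)b_{j+1}=\frac{N(j-\alpha)}{N+j}\,b_j$. This recursion gives Kummer's equation
\begin{equation}\label{eq:ode}
\frac rN\,\Phi''(r)+(1-r)\Phi'(r)=\alpha\,(1-\Phi(r)).
\end{equation}
It also shows that $\Psi=\alpha+\Phi$ satisfies $\Psi'\le N\Psi$ coefficient by coefficient. Hence, for $r,r'\ge0$ and $i\ge1$,
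\begin{equation}\label{eq:deriv}
0\le\Phi^{(i)}(r)\le N^i\Psi(r),\qquad\Psi(r')\le e^{N|r'-r|}\Psi(r).
\end{equation}

\emph{One step.} Let $t_0<t\le T$, $p=p_t$ and $R=R_{t-1}\le2$. The increment is
\[
\Delta=R_t-R=p(1-R)+2x_t\langle W_{t-1},\z_t\rangle/S_t .
\]
The second term has conditional mean zero, conditional variance $2p(1-p)R/N$, and absolute value at most $2\sqrt{2p}$. Thus
\[
\E_{t-1}\Delta=p(1-R),\qquad\E_{t-1}\Delta^2\ge\frac{2pR}N-\frac{4p^2}N,\qquad|\Delta|\le4\sqrt p\le\frac1N .
\]
Taylor's formula, together with \eqref{eq:ode} and \eqref{eq:deriv}, gives
\begin{align}
\E_{t-1}\Phi(R_t)-\Phi(R)&\ge\alpha p\,(1-\Phi(R))-\Big(2Np^2+\frac{64e}6N^3p^{3/2}\Big)\Psi(R)\notag\\
&\ge\alpha p\,(1-\Phi(R))-31N^{-2}p\,\Psi(R).\label{eq:taylor}
\end{align}

\emph{Summation.} Since the $q_t$ are deterministic, iterating \eqref{eq:F} gives $\E F(a,R_t)\le F(aS_0/S_t,1)\le1$. By Lemma~\ref{lem:kummer}(ii),
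\begin{equation}\label{eq:mean}
\E[\Phi(R_t);R_t\le2]\le\alpha(5+\log N)\qquad\text{for all }t .
\end{equation}
Let $\sigma=\min\{t\ge t_0:R_t>1+\eps\}$. For $t\ge t_0$, put $X_t=\Phi(R_{t\wedge\sigma})$ on $\{\sigma>t_0\}$ and $X_t=1$ on $\{\sigma=t_0\}$. Let $\mu_t=\E X_t$. On $\{\sigma<t\}$ we have $X_t=X_{t-1}\ge1$, so $\E[1-X_{t-1};\sigma\ge t]\ge1-\mu_{t-1}$. Now \eqref{eq:taylor} and \eqref{eq:mean} yield
\[
\mu_t-\mu_{t-1}\ge\alpha p_t\,(1-\zeta-\mu_{t-1}),\qquad\zeta=31(6+\log N)/N^2 .
\]
For large $N$ we have $\zeta<1$. Since $\mu_{t_0}\ge0$, it follows that $\mu_T\ge(1-\zeta)(1-e^{-\alpha\Lambda'})$.

On $\{\sigma\le T\}$, the bound $|\Delta|\le4N^{-5}$ and \eqref{eq:deriv} give $X_T\le(1+\alpha)e^{4N^{-4}}-\alpha\le1+16N^{-4}$. Using \eqref{eq:mean} on $\{\sigma>T\}$, we obtain
\[
\mu_T\le(1+16N^{-4})\,\prob(\sigma\le T)+\alpha(5+\log N).
\]
Comparing the two bounds on $\mu_T$ proves the claim.
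\end{proof}

\subsection{Proof of Theorems~\ref{thm:prob} and~\ref{thm:dim}}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
The hypotheses give $\kappa\to0$ and $\kappa\log N\to0$. Since $v\ge3$ and $NI\le v^2/2$, they also force $v\to\infty$, and hence $N\to\infty$. By Lemma~\ref{lem:kummer}(iv), $\alpha\sim\kappa$. Moreover $1-T^{-\kappa}$ has the order of $\kappa\log T$, and $\alpha(5+\log N)=o(\kappa\log T)$.

For the upper bound, apply Claim~\ref{cl:upper} with $\eta=0$. Since $\ell\sim\log T$, we have $1-e^{-\alpha\ell}\sim1-T^{-\kappa}$. Lemma~\ref{lem:kummer}(iii) gives $\Phi(1)=o(\kappa\log T)$. By \eqref{eq:I}, the last term of the claim is $O(e^{-N\eps^3/6}\kappa\log T)$.

For the lower bound, take extremal columns and $x_t=\sqrt{c_x}$ for $t\ge1$. Then $p_t=1/(t+x_0^2/c_x)$. Claim~\ref{cl:lower} applies with $t_0=\lceil N^{10}\rceil$ and $\Lambda'=\log T-O(\log N)\sim\log T$. It gives $\prob(\Fail)\ge(1-o(1))(1-T^{-\kappa})$.
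\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
(a) Consider a sequence of pairs $(M,T)$ with $T\to\infty$ and $M-m(T)\to\omega\in\R$. Then $NI\sim\log\log T$, and the definition of $m(T)$ gives
\[
\kappa\log T\to e^{-\omega I/(2c_0)}\log\frac1{1-\delta}.
\]
By Theorem~\ref{thm:prob},
\begin{equation}\label{eq:limit}
\delta^*\to1-(1-\delta)^{\exp(-\omega I/(2c_0))}.
\end{equation}
The supremum over all admissible processes has the same limit. Indeed, by Lemma~\ref{lem:kummer}(iii), using Claim~\ref{cl:upper} with $\eta=\eps/2$ adds to our upper bound at most
\[
O\big(\alpha\sqrt N\,e^{NI(\eps/2)}\big)+7v\,e^{-3v^2/8}=o(1).
\]
The limit \eqref{eq:limit} is greater than $\delta$ if $\omega<0$, and less than $\delta$ if $\omega>0$. If instead $M-m(T)\to\infty$, then $\kappa\log T\to0$, because $\kappa$ decreases in $N$ for $N\ge1/(2I)$. In that case Theorem~\ref{thm:main} with $\eta=\eps/2$ shows that the supremum tends to zero.

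Passing to subsequences, we conclude that for large $T$ every $M\ge m(T)+\gamma$ is sufficient, while $M=\lceil m(T)-\gamma\rceil-1$ is not.

(b) The upper bound is Corollary~\ref{cor:dim} with $\Lambda=T$. For the lower bound, let $M=\lfloor(2c_0/I)(\log T-10\log\log T)\rfloor$. Take extremal columns and $x_t^2=S_{t-1}/(N^{10}-1)$, so that $p_t=N^{-10}$. Here $N$ has order $\log T$, and $\alpha\sim\kappa$ has order $\sqrt N(\log T)^{10}/T$. Thus $\alpha TN^{-10}\to\infty$ and $\alpha\log N\to0$. Claim~\ref{cl:lower} with $t_0=0$ gives $\prob(\Fail)\to1$.
\end{proof}

\section{Conclusions}

In Li's model with fixed distortion, the worst adaptive process fails at the same asymptotic rate as a Bessel process of dimension $M/c_0$. This determines the optimal dimension to within one for long horizons. The leading constant is already achieved by a finite-horizon bound that needs neither bounded coordinates nor unit-norm columns. Two finer questions remain open. When $\eps\to0$ with $M\eps^3$ bounded, Theorem~\ref{thm:prob} gives the failure probability only up to a constant factor. For unbounded coordinates, we have not identified the coefficient of $\log\log T$ in Theorem~\ref{thm:dim}(b).

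\appendix

\section{Proof of Lemma~\ref{lem:kummer}: the survival exponent}\label{app:kummer}

We substitute $s=a/(1+a)$, so that $F(a,r)=(1-s)^Ne^{Nsr}$ and $a^{-1-\theta}da=s^{-1-\theta}(1-s)^{\theta-1}ds$.

(i) Expanding the exponential, the first integral equals
\[
\sum_{j\ge1}\frac{(Nr)^j}{j!}\int_0^1s^{j-1-\theta}(1-s)^{N+\theta-1}ds=\sum_{j\ge1}\frac{(Nr)^j}{j!}\,\frac{\Gamma(j-\theta)\Gamma(N+\theta)}{\Gamma(N+j)}=Z_\theta\Phi_\theta(r).
\]
Integration by parts turns the second into $(N/\theta)\int_0^\infty a^{-\theta}(1+a)^{-N-1}da=Z_\theta$.

(ii) Since $(1-\alpha)_{j-1}\le(j-1)!$, the series \eqref{eq:series} gives $\Phi\le\alpha h$, where
\[
h(r)=\sum_{j\ge1}\frac{(Nr)^j}{j\,(N)_j}=\int_0^1(e^{Nsr}-1)(1-s)^{N-1}\,\frac{ds}s .
\]
We use $\E e^{NsR}\le(1-s)^{-N}$ for $s\le0.9$, and $R\le2$ for $s>0.9$. This gives
\[
\E[h(R);R\le2]\le\int_0^{0.9}\frac{1-(1-s)^N}{s(1-s)}\,ds+\frac{(e^2/10)^N}{0.9\,N}.
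\]
The integrand is at most $\min\{N,1/s\}+1/(1-s)$, so the integral is at most $1+\log N+\log10$. The last term is less than $1$. The total is at most $5+\log N$.

(iii) Since $F(a,1)\le1$, the preceding calculation with $R\equiv1$ gives $h(1)\le5+\log N$. For $r\ge1$,
\[
h'(r)=Ne^{Nr}\int_0^1e^{-Nry}y^{N-1}dy\le\frac{Ne^{Nr}\Gamma(N)}{(Nr)^N}=\Gamma(N+1)(e/N)^Ne^{NI(r-1)} .
\]
Integrate over $[1,1+\eta]$ and use $\Phi\le\alpha h$.

(iv) Note that $N\ge v^2\to\infty$. For $u\le\eps$ we have $I'(u)\ge u/(1+\eps)$. Using $\int_0^ye^{x^2/2}dx\sim e^{y^2/2}/y$ with $y=v/\sqrt{1+\eps}$, we get
\[
\int_0^\eps e^{NI(u)}du\le e^{NI}\int_0^\eps\exp\Big(-\frac{N(\eps^2-u^2)}{2(1+\eps)}\Big)du\sim\frac{(1+\eps)e^{NI}}{N\eps}.
\]
By (iii) and Stirling's formula, $1=\Phi(1+\eps)\le\alpha\big(5+\log N+(1+o(1))/\kappa\big)$. Hence $\alpha\ge(1-o(1))\kappa$.

Conversely, fix $\gamma>0$ and put $\theta=(1+\gamma)\kappa$. Log-convexity of $\Gamma$ gives $\Gamma(N+\theta)\le N^\theta\Gamma(N)$, so $Z_\theta\le(1+o(1))/\theta$. In the first integral of (i), with $r=1+\eps$, keep only the points $a=\eps+y/\sqrt N$ with $|y|\le K$, where $K$ is fixed. Uniformly on this range,
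\[
a^{-1-\theta}\ge\frac{1-o(1)}\eps,\qquad F(a,0)\le1,\qquad F(a,1+\eps)\sim\exp\Big(NI-\frac{y^2}{2(1+\eps)^2}\Big),
\]
the last by \eqref{eq:f}. The integral is therefore at least
\[
(1-o(1))\,\frac{e^{NI}}v\int_{-K}^K\exp\Big(-\frac{y^2}{2(1+\eps)^2}\Big)dy .
\]
As $K$ is arbitrary, it is at least $(1-o(1))/\kappa$. Thus $\Phi_\theta(1+\eps)\ge1+\gamma-o(1)$, which eventually exceeds $1$. Since $\alpha$ is the smallest root, continuity in $\theta$ gives $\alpha<(1+\gamma)\kappa$. \qed

\section{Proof of Proposition~\ref{prop:any}}\label{app:any}

By Fubini's theorem, it suffices to prove a uniform bound for deterministic unit vectors $\z_t$, with $x_0=1$ and independent random signs $x_t$. Padding with zeros, we may assume $M=\lfloor(1-\gamma)(2/I)\log\log T\rfloor$. Fix $\eps<\eps_1<\eps_2$ with $(1-\gamma)I(\eps_2)<(1-\gamma/2)I(\eps)$.

We use geometric blocks, as \citet{chou} do for the sign sketch. For each $j$ with $\sqrt T\le M^j\le T$, put
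\[
D_j=\{M^{j-1},\dots,M^j-1\},\qquad U_j=|D_j|^{-1/2}\sum_{i\in D_j}x_i\z_i .
\]
Let $g$ be the same sum with standard Gaussians in place of the signs. Its covariance has trace one. In polar coordinates, $\|g\|^2$ is therefore distributed as $Q\chi_M^2/M$, where $Q\in[0,M]$ has mean one and is independent of $\chi_M^2$. These properties imply $\prob(Q\ge1-1/M)\ge M^{-2}$. By Cram\'er's theorem for $\chi_M^2$, for large $T$,
\[
\prob(\|g\|^2\ge1+\eps_2)\ge e^{-(1+o(1))MI(\eps_2)/2}\ge2(\log T)^{-1+\gamma/2}.
\]

Let $\phi:\R\to[0,1]$ be smooth, equal to $0$ below $1+\eps_1$ and to $1$ above $1+\eps_2$. The third directional derivatives of $y\mapsto\phi(\|y\|^2)$ are bounded independently of $M$. Replacing the Gaussians by signs one at a time, as in Lindeberg's method, changes the expectation of this function by $O(|D_j|^{-1/2})=O(T^{-1/4})$. Hence
\[
\prob(\|U_j\|^2\ge1+\eps_1)\ge(\log T)^{-1+\gamma/2}.
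\]

The vector $U_j$ is symmetric and independent of the earlier signs. Given those signs, with probability at least $\frac12(\log T)^{-1+\gamma/2}$ we have both $\|U_j\|^2\ge1+\eps_1$ and $\langle U_j,W_{M^{j-1}-1}\rangle\ge0$. In that case, for large $T$,
\[
R_{M^j-1}\ge(1-1/M)(1+\eps_1)>1+\eps .
\]
There are at least $\log T/(2\log M)-1$ blocks, so the probability that none of them causes a failure tends to zero. \qed

\end{document}
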